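\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\calt}{\mathcal{T}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vect}{vec}

\title{Visual SLAM under interval excitation and small persistent noise:
a drift-free observer and the exact condition for its existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monocular simultaneous localization and mapping (SLAM) with measured
velocities, a known initial pose, finitely many landmarks, and a bounded motion
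that keeps away from them. For exact measurements, Yi et al.\ obtained almost
global convergence under interval excitation (IE). Here every measurement
carries an error of small unknown size $\epsilon$ that need not decay. We prove
that an estimator with asymptotic pose and map error $O(\epsilon)$ near a given
trajectory and map exists if and only if IE holds together with a localizability
condition, which a robot at rest can satisfy. In that case an explicit observer
converges exponentially, from every initial estimate, to an $O(\epsilon)$ error
that is maintained for all time. When all landmarks stay in view, each map obeys
a dichotomy: either IE alone gives this bound, or the worst-case error of every
estimator over IE trajectories stays away from zero as $\epsilon\to0$. The first
alternative holds for almost every map with at least five landmarks, for some
but not almost all maps with four, and for no map with three or fewer.
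\end{abstract}

\section{Introduction}
\label{sec1}

A robot without an absolute positioning system has to build a map and locate
itself in it at the same time. In visual SLAM the data for this task are the
velocities of the robot and the bearings of unknown landmarks. Integrated
velocities drift, and one purpose of the map is to stop that drift.

Probabilistic methods have long had results of this kind for linear Gaussian
models \cite{DISetal}. For the nonlinear monocular model, guarantees with large
domains of attraction come mostly from observer design. The observers in
\cite{LOUetal,VANetal}, and the recent visual-inertial ones in
\cite{BOUetal,BOAetal}, need persistency of excitation (PE) of the motion, and
they estimate the state up to a change of reference frame. Yi, Jin, Wang, Shi and
Manchester \cite{YIcdc} replaced PE by interval excitation (IE), so that the
robot may stop. They combined a parameter estimation-based observer (PEBO)
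\cite{ORTetal} with dynamic regressor extension and mixing (DREM)
\cite{ARAetal}. Given the initial pose, three non-collinear landmarks and an
upper bound on the excitation time, their pose and map estimates converge almost
globally. The analysis is developed in \cite{YIpebo}, and \cite{YIaut} treats
biased accelerometers. If the map is \emph{known}, pose observers based on
bearings are available in \cite{AGUHES,BALetal,HAMSAM,WANetal}; in particular,
Hamel and Samson \cite{HAMSAM} obtain local exponential convergence under uniform
observability.

The convergence proofs in \cite{YIcdc,YIpebo,YIaut} assume an exact gyro and exact
bearings, and \cite{YIcdc} leaves two questions for future work: how to make the
observer robust, and what limits gyro errors impose. The difficulty is real. We
show in Section~\ref{sec4} that, once the robot stops, an arbitrarily small gyro
bias can collapse the map estimate of \cite{YIcdc} to a point. The sensitivity of
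vision-aided navigation to drifting biases is studied in \cite{HERetal}, but we
know of no earlier bound for monocular SLAM that is uniform in time under
persistent noise and IE, nor of a characterization of when such a bound exists.

We address both questions for small bounded errors in the gyro, the linear
velocity and the bearings. Throughout, the initial pose is known, the motion is
bounded and keeps away from the landmarks, and each sighting lasts a minimum time
(Assumption~\ref{ass}). The contributions are the following.
\begin{itemize}
\item[\bf C1] An observer whose error converges exponentially, from every initial
estimate, to $O(\epsilon)$ for all small noise levels $\epsilon$, under IE and a
localizability condition (Propositions~\ref{prop:map} and \ref{prop:loc}). It
uses neither $\epsilon$ nor the excitation time. With exact data IE alone gives
global exponential convergence, which contains the convergence claim of
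\cite{YIcdc}.
\item[\bf C2] A converse: both conditions are necessary for a locally uniform
$O(\epsilon)$ error, even for noncausal and infinite-dimensional estimators
(Proposition~\ref{prop:iff}).
\item[\bf C3] For landmarks that stay in view, an exact description of the maps
for which IE alone suffices, and a proof that for all other maps the worst-case
error does not even tend to zero with $\epsilon$ (Proposition~\ref{prop:dich}).
Five is the least number of landmarks for which almost every map is of the first
kind (Proposition~\ref{prop:count}). With five landmarks in general position, a
variant of the observer also recovers the pose after a loss of vision of any
length that follows the excitation interval (Proposition~\ref{prop:reloc}).
\end{itemize}

Section~\ref{sec2} sets up the problem. Section~\ref{sec3} contains the observers
and the lower bounds. Section~\ref{sec4} compares with \cite{YIcdc} on an example,
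and Section~\ref{sec5} concludes.

\section{Problem Formulation and Preliminaries}
\label{sec2}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|\cdot\|$ for the
Frobenius norm, and $\adj$ for the adjugate. For $a\in\rea^3$, the matrix
$a_\times$ is given by $a_\times b=a\times b$, and $\Pi_a=I-aa^\top/|a|^2$ if
$a\ne0$. Unit vectors satisfy $|\Pi_a-\Pi_b|\le|a-b|$. For $R\in SO(3)$,
$x,z\in\rea^3$ and $U=\col(\Omega,v)\in\rea^6$, put
$$
\calt(R,x)=\begin{bmatrix}R&x\\0&1\end{bmatrix}\in SE(3),\qquad
U^\vee=\begin{bmatrix}\Omega_\times&v\\0&0\end{bmatrix},\qquad
L(z)=\begin{bmatrix}-z_\times&I\end{bmatrix}.
$$
A pose $X=\calt(R,x)$ acts on points by $Xz=Rz+x$, so that
$e^{\zeta^\vee}z=z+L(z)\zeta+O(|\zeta|^2)$. It acts on $\rea^6$ by
$(\mathrm{Ad}_X\zeta)^\vee=X\zeta^\vee X^{-1}$. The letter $C$ denotes positive
constants that may change from line to line. These, and the constants in
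$O(\cdot)$, depend only on the quantities named in the statement being proved.

\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{c}{\bf Nomenclature}\\ \hline
$X=\calt(R,x)$, $U=\col(\Omega,v)$ & Pose and body-frame velocity\\
$z_i$, $Z=\col(z_1,\dots,z_n)$ & Landmarks and map, in the inertial frame\\
$g_i$, $y_i$ & Bearing of landmark $i$ in the inertial and body frames\\
$\sigma_i\in\{0,1\}$ & Visibility of landmark $i$\\
$U_m=\col(\Omega_m,v_m)$, $y_i^m$ & Measurements\\
$\nu$, $\nu_y$, $\bar\nu$ & Noise size, its bearing part, its discounted integral\\
$\lambda,\gamma,k$ & Arbitrary positive gains\\ \hline
\end{tabular}
\end{center}

\subsection{Kinematic model and robust visual SLAM problem}

We use the model of \cite{YIcdc}:
\begin{equation}
\label{model}
\dot X=XU^\vee,\qquad \dot z_i=0,\qquad y_i=R^\top g_i,\qquad
g_i=\frac{z_i-x}{|z_i-x|},\qquad i=1,\dots,n.
\end{equation}
As there, the inertial frame is fixed by a known initial pose $X(0)=X_\star$.
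Landmark $i$ is seen when $\sigma_i(t)=1$. The functions $\sigma_i$ are given and
known; \cite{YIcdc} has $\sigma_i\equiv1$.

\begin{assumption}
\label{ass}
The input $U$ is measurable, and for some $B\ge1$ and all $t$ and $i$,
$$
|U(t)|\le B,\qquad |x(t)|\le B,\qquad |z_i|\le B,\qquad |z_i-x(t)|\ge 1/B .
$$
Each set $\{t:\sigma_i(t)=1\}$ is a union of intervals of length at least $1/B$.
\end{assumption}

A \emph{scenario} is a solution $S=(X,Z)$ of \eqref{model} with $X(0)=X_\star$ that
satisfies Assumption~\ref{ass}. All statements below concern scenarios. A
\emph{record} consists of a locally bounded measurable $U_m$ and measurable unit
vectors $y_i^m$. Its noise relative to $S$ is
$$
\nu_y(t)=\max_i\sigma_i(t)|y_i^m(t)-y_i(t)|,\qquad
\nu(t)=\max\{|U_m(t)-U(t)|,\ \nu_y(t)\}.
$$
No statistical property is assumed, so constant and drifting biases are included.
The estimation error is $\cale(t)=\|\hat X(t)-X(t)\|+|\hat Z(t)-Z|$.

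\begin{problem}[\emph{Drift-free visual SLAM observer}]
Find an observer, independent of $\epsilon$ and of the unknown trajectory and map,
such that for all small $\epsilon\ge0$ and all records with $\nu\le\epsilon$,
\begin{equation}
\label{goal}
\cale(t)\le Ce^{-\beta t}\cale_0+C\epsilon,\qquad t\ge0 .
\end{equation}
Here $\beta>0$, and $\cale_0$ is the error of the arbitrary initial estimate.
Determine also when such a bound is possible.
\end{problem}

For the last question we admit the widest class of competitors. An
\emph{estimator} is any map from records to curves $(\hat X,\hat Z)$. Accuracy has to be
required on a neighbourhood of $S$, since otherwise an estimator could ignore the
record and output $S$. Put
$d(S,S')=\sup_t(\|X-X'\|+|U-U'|)+|Z-Z'|$.

\begin{definition}
An estimator has \emph{finite gain at $S$} if there are $C_\star,\epsilon_0>0$ such
that $\limsup_{t\to\infty}\cale(t)\le C_\star\epsilon$ for every
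$\epsilon\in[0,\epsilon_0]$, every true scenario $S'$ with $d(S,S')\le\epsilon_0$,
and every record with $\nu\le\epsilon$ relative to $S'$.
\end{definition}

\begin{definition}
Let $L_i=L(z_i)$ and $H(t)=\sum_i\sigma_i(t)L_i^\top\Pi_{g_i(t)}L_i$. A scenario is
\emph{interval exciting} if, for some $T,\delta>0$,
\begin{equation}
\label{IE}\tag{IE}
\int_0^T\sigma_i\Pi_{g_i}\,ds\succeq\delta I_3,\qquad i=1,\dots,n .
\end{equation}
It is \emph{localizable} if, for some $\tau,\mu>0$,
\begin{equation}
\label{L}\tag{L}
\int_t^{t+\tau}H(s)\,ds\succeq\mu I_6,\qquad t\ge0 .
\end{equation}
\end{definition}

For $\sigma_i\equiv1$, \eqref{IE} is the excitation condition of \cite{YIcdc}, whose
projectors differ from $\Pi_{g_i}$ by a constant rotation. Condition \eqref{L} is
uniform observability of the linearized pose error in a known map, the type of
condition used in \cite{HAMSAM}. It sums over the landmarks and does not require
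the robot to move.

\section{Main Results}
\label{sec3}

We first build a landmark regression whose error is $O(\epsilon)$ at \emph{all}
times, both before the excitation arrives and long after it has ended. The
observers use this regression without dividing by its regressor.

\subsection{Key algebraic identities}

Following \cite{YIcdc}, we run a virtual robot
\begin{equation}
\label{ext}
\dot X_e=X_eU_m^\vee,\qquad X_e=\calt(Q,\xi),\qquad X_e(0)=X_\star ,
\end{equation}
and we put $\Lambda_i=\sigma_i\Pi_{Qy_i^m}$. Without noise,
$\Lambda_i(z_i-\xi)=0$. With bounded noise, the defect in this identity grows at
most linearly in time.

\begin{lemma}
\label{lem:drift}
Let $J(t)=\int_0^t\nu\,ds$. For all $t$ and $i$,
$$
|\Lambda_i-\sigma_i\Pi_{g_i}|\le\nu+J,\qquad |\Lambda_i(z_i-\xi)|\le3B(\nu+J).
$$
\end{lemma}
\begin{proof}
Since $\frac{d}{dt}(QR^\top)=Q(\Omega_m-\Omega)_\times R^\top$, we have
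$|Q-R|\le J$. Hence $\sigma_i|Qy_i^m-g_i|\le\nu+J$, which gives the first bound.

Let $p_i=R^\top(z_i-x)$ and $z_i^v=\xi+Qp_i$. Then $|p_i|\le2B$ and $z_i^v(0)=z_i$.
From $\dot p_i=-\Omega\times p_i-v$ we get
$$
\dot z_i^v=Q[(\Omega_m-\Omega)\times p_i+v_m-v],
$$
so $|z_i^v-z_i|\le3BJ$. The second bound follows from
$\Lambda_i(z_i-\xi)=\Lambda_i(z_i-z_i^v)+|p_i|\Lambda_iQ(y_i-y_i^m)$.
\end{proof}

Kreisselmeier's filter \cite{KRE}, used in \cite{YIcdc}, discounts old data.
Lemma~\ref{lem:drift} shows that in the inertial frame the old data are the reliable
ones, so we discount the new data instead. With $w(t)=\lambda e^{-\lambda t}$, define
\begin{equation}
\label{filter}
\dot\Phi_i=w\Lambda_i,\qquad \dot q_i=w\Lambda_i\xi,\qquad \Phi_i(0)=0,\quad q_i(0)=0 .
\end{equation}
The mixing step of DREM \cite{ARAetal} then produces
$$
\Delta_i=\det\Phi_i,\qquad Y_i=\adj(\Phi_i)\,q_i .
$$
The relevant size of the noise is
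\begin{equation}
\label{nubar}
\bar\nu:=\int_0^\infty w\,(\nu+J)\,dt=(1+\lambda)\int_0^\infty e^{-\lambda t}\nu(t)\,dt
\le\Big(1+\frac1\lambda\Big)\sup_t\nu(t).
\end{equation}

\begin{lemma}
\label{lem:reg}
For all $t\ge0$ and all $i$,
\begin{equation}
\label{reg}
0\le\Delta_i\le1,\qquad |Y_i-\Delta_iz_i|\le3B\bar\nu .
\end{equation}
If \eqref{IE} holds and $\bar\nu\le\delta_0:=\frac12\lambda e^{-\lambda T}\delta$, then for
$t\ge T$,
\begin{equation}
\label{reg2}
\Delta_i\ge\delta_0^3,\qquad |Y_i-\Delta_iz_i|\le\Delta_i\,3B\bar\nu/\delta_0 .
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:drift} gives $|q_i-\Phi_iz_i|\le3B\bar\nu$. As $0\preceq\Phi_i\preceq I$, we
have $\Delta_i\in[0,1]$ and $|\adj\Phi_i|\le1$. The identity
$Y_i-\Delta_iz_i=\adj(\Phi_i)(q_i-\Phi_iz_i)$ now yields \eqref{reg}. For $t\ge T$,
$$
\Phi_i(t)\succeq\Phi_i(T)\succeq\int_0^Tw\,\sigma_i\Pi_{g_i}\,ds-\bar\nu I
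\succeq(2\delta_0-\bar\nu)I\succeq\delta_0I .
$$
Since $\adj\Phi_i=\Delta_i\Phi_i^{-1}$, this gives \eqref{reg2}.
\end{proof}

\subsection{Landmark observer}

\begin{proposition}[\emph{Mapping}]
\label{prop:map}
Consider \eqref{ext}, \eqref{filter} and
\begin{equation}
\label{mapobs}
\dot{\hat z}_i=\gamma(Y_i-\Delta_i\hat z_i),
\end{equation}
with arbitrary $\hat z_i(0)$. Let $\tilde z_i=\hat z_i-z_i$.
\begin{itemize}
\item[1)] If $\nu\equiv0$, the modulus of each component of $\tilde z_i$ is nonincreasing.
\item[2)] If \eqref{IE} holds and $\bar\nu\le\delta_0$, then for all $t\ge0$,
$$
|\tilde z_i(t)|\le e^{-\gamma\delta_0^3\max\{t-T,0\}}|\tilde z_i(0)|
+3B\big(\gamma T+\delta_0^{-1}\big)\bar\nu .
$$
\end{itemize}
\end{proposition}
\begin{proof}
The error satisfies
$\dot{\tilde z}_i=-\gamma\Delta_i\tilde z_i+\gamma(Y_i-\Delta_iz_i)$. If $\nu\equiv0$ the
last term vanishes, which proves 1). In general \eqref{reg} gives
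$|\tilde z_i(t)|\le|\tilde z_i(0)|+3B\gamma T\bar\nu$ on $[0,T]$. For almost all $t\ge T$,
\eqref{reg2} gives
$\frac{d}{dt}|\tilde z_i|\le-\gamma\Delta_i(|\tilde z_i|-3B\bar\nu/\delta_0)$ with
$\Delta_i\ge\delta_0^3$. Integrating proves 2).
\end{proof}

Two comments on this design are in order.
\begin{itemize}
\item[\bf R1] The weight $w$ replaces the known time $T_\star$ at which \cite{YIcdc}
stops one of its integrators. Any $\lambda>0$ is admissible, but $\delta_0$ is largest
for $\lambda=1/T$ and is exponentially small when $\lambda T$ is large.
\item[\bf R2] Under bounded noise $\Phi_i$ and $q_i$ are bounded. The state $\xi$ may
drift, but only $w\xi$ is used. That product is bounded and can be generated
directly from $\frac{d}{dt}(w\xi)=-\lambda w\xi+wQv_m$.
\end{itemize}

\subsection{Pose observer}

The pose observer has two stages. The first produces a provisional pose
$(R^\circ,x^\circ)\in\rea^{3\times3}\times\rea^3$. The second blends it with the measured
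velocities:
\begin{equation}
\label{poseobs}
\dot N=N(\Omega_m)_\times+\gamma(R^\circ-N),\qquad
\dot{\hat x}=\hat Rv_m+\gamma(x^\circ-\hat x),\qquad \hat X=\calt(\hat R,\hat x).
\end{equation}
Here $N\in\rea^{3\times3}$, and $\hat R$ is a rotation nearest to $N$ in the Frobenius
norm, selected by a Borel rule. Filtering in $\rea^{3\times3}$ is a known way around the
topological obstruction on $SO(3)$; see \cite{BATetal}. We set
$$
\cale_p=\|N-R\|+|\hat x-x|,\qquad \cale^\circ=\|R^\circ-R\|+|x^\circ-x|,\qquad
\cale_0=\cale_p(0)+|\hat Z(0)-Z| .
$$

\begin{lemma}
\label{lem:blend}
Let $(R^\circ,x^\circ)$ be measurable and locally bounded. There is $C$, depending only
on $B$ and $\gamma$, such that for $t\ge t_1\ge0$,
$$
\|\hat X(t)-X(t)\|\le Ce^{-\gamma(t-t_1)/2}\cale_p(t_1)
+C\int_{t_1}^te^{-\gamma(t-s)/2}\big(\nu+\cale^\circ\big)\,ds .
$$
\end{lemma}
\begin{proof}
Let $\tilde N=N-R$ and $\tilde x=\hat x-x$. The choice of $\hat R$ gives
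$\|\hat R-R\|\le2\|\tilde N\|$. Moreover,
\begin{align*}
\dot{\tilde N}&=\tilde N(\Omega_m)_\times-\gamma\tilde N+R(\Omega_m-\Omega)_\times+\gamma(R^\circ-R),\\
\dot{\tilde x}&=-\gamma\tilde x+(\hat R-R)v+\hat R(v_m-v)+\gamma(x^\circ-x).
\end{align*}
The term $\tilde N(\Omega_m)_\times$ does not change $\|\tilde N\|$. Hence
$V=|\tilde x|+(4B/\gamma)\|\tilde N\|$ satisfies
$\dot V\le-\frac\gamma2V+C(\nu+\cale^\circ)$ almost everywhere, and the claim follows.
\end{proof}

For the first stage we take $X^\circ=\calt(R^\circ,x^\circ)\in SE(3)$, with
$X^\circ(0)=X_\star$ and
\begin{equation}
\label{tracker}
\dot X^\circ=X^\circ U_m^\vee+k\,\eta^\vee X^\circ,\qquad
\eta=\sum_i\sigma_i\begin{bmatrix}Y_i\times f_i\\ \Delta_if_i\end{bmatrix},\qquad
f_i=\Pi_{R^\circ y_i^m}(Y_i-\Delta_ix^\circ).
\end{equation}
This is a gradient-like correction of the kind used with known maps \cite{BALetal},
except that each landmark enters through the homogeneous coordinates
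$(Y_i,\Delta_i)$. By \eqref{reg}, a landmark that has not yet been triangulated
perturbs the correction by only $O(\bar\nu)$.

\begin{proposition}[\emph{Localization}]
\label{prop:loc}
Consider the observer \eqref{ext}, \eqref{filter}, \eqref{mapobs}, \eqref{poseobs},
\eqref{tracker}, with arbitrary positive gains and arbitrary $N(0)$, $\hat x(0)$,
$\hat Z(0)$. Its solution exists for all $t\ge0$, and the following holds.
\begin{itemize}
\item[1)] (Exact data) Under \eqref{IE}, if $\nu\equiv0$ then
$\cale(t)\le Ce^{-\beta t}\cale_0$, with $C,\beta>0$ depending only on $n,B,T,\delta$ and
the gains.
\item[2)] (Persistent noise) Under \eqref{IE} and \eqref{L} there are
$C,\beta,\epsilon_0>0$, depending only on $n,B,T,\delta,\tau,\mu$ and the gains, such that
\eqref{goal} holds whenever $\nu\le\epsilon\le\epsilon_0$.
\end{itemize}
\end{proposition}
\begin{proof}
The signals $Y_i,\Delta_i$ do not depend on $X^\circ$. The right side of \eqref{tracker} is
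smooth in the state, and measurable and locally bounded in $t$, so solutions are
unique. With $\eta=\col(\eta_1,\eta_2)$ we have
$\dot x^\circ=R^\circ v_m+k(\eta_1\times x^\circ+\eta_2)$ and
$|\eta_2|\le\sum_i(|Y_i|+|x^\circ|)$. The cross product does not change $|x^\circ|$, so
there is no finite escape.

If $\nu\equiv0$, then $Y_i=\Delta_iz_i$, so $X$ solves \eqref{tracker} and
$\cale^\circ\equiv0$. Lemma~\ref{lem:blend} and Proposition~\ref{prop:map} give 1). By the
same two results, 2) follows once we show that $\cale^\circ\le C\epsilon$ for all $t$. Take
$\epsilon_0\le1$ so small that $\bar\nu\le\delta_0$, using \eqref{nubar}.

\emph{Step 1: the error equation.} The matrix
$E=X^\circ X^{-1}=\calt(R_E,x_E)$ satisfies $E(0)=I$ and
$$
\dot E=\big(k\eta+\mathrm{Ad}_{X^\circ}(U_m-U)\big)^\vee E .
$$
We have $x^\circ=Ex$ and $R^\circ y_i=R_Eg_i$, and $Ez_i-Ex$ is parallel to $R_Eg_i$.
Therefore
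$$
\Pi_{R^\circ y_i}(z_i-x^\circ)=\Pi_{R_Eg_i}(z_i-Ez_i).
$$
As long as $E=e^{\zeta^\vee}$ with $|\zeta|\le1$, this identity and \eqref{reg} give
$\sigma_if_i=-\sigma_i\Delta_i\Pi_{g_i}L_i\zeta+O(|\zeta|^2+\epsilon)$. Also
$\col(Y_i\times f_i,\Delta_if_i)=\Delta_iL_i^\top f_i+O(\epsilon)$. Thus
$$
\eta=-A(t)\zeta+O(|\zeta|^2+\epsilon),\qquad
A=\sum_i\sigma_i\Delta_i^2L_i^\top\Pi_{g_i}L_i .
$$
The map $\zeta\mapsto e^{\zeta^\vee}$ is a diffeomorphism from a neighbourhood of the closed
unit ball onto its image, and its right-trivialized differential is $I+O(|\zeta|)$.
Hence
\begin{equation}
\label{zeta}
\dot\zeta=-kA(t)\zeta+h,\qquad |h|\le C_1(|\zeta|^2+\epsilon),\qquad\zeta(0)=0 .
\end{equation}

\emph{Step 2: the linear part.} We have $0\preceq A\preceq\bar aI$ with
$\bar a=n(1+B^2)$. Put $\tau'=T+\tau$ and $\mu'=\delta_0^6\mu$. By \eqref{reg2} and
\eqref{L}, $\int_t^{t+\tau'}A\,ds\succeq\mu'I$ for all $t\ge0$. Exponential stability is
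now classical \cite{AND}; we include the argument to track the constants. For a
solution of $\dot\phi=-kA\phi$, let $D=\int_t^{t+\tau'}\phi^\top A\phi\,ds$. On this
window $|\phi(s)-\phi(t)|\le k\sqrt{\bar a\tau'D}$, so the triangle inequality in $L^2$
gives
$$
\sqrt{\mu'}\,|\phi(t)|\le\Big(\int_t^{t+\tau'}|A(s)^{1/2}\phi(t)|^2ds\Big)^{1/2}
\le(1+k\bar a\tau')\sqrt D .
$$
Since $|\phi|$ is nonincreasing and $|\phi(t+\tau')|^2=|\phi(t)|^2-2kD$, the transition
matrix from $s$ to $t\ge s$ has norm at most $C_2e^{-\beta_1(t-s)}$. Here $C_2,\beta_1>0$
depend only on $k,\bar a,\tau',\mu'$.

\emph{Step 3: closing the estimate.} Let $C_3=C_1C_2/\beta_1$ and
$r_0=\min\{1,1/(2C_3)\}$. Suppose $|\zeta|\le r_0$ on $[0,t']$, and let $\bar\zeta$ be its
maximum there. Variation of constants in \eqref{zeta} gives
$\bar\zeta\le C_3(\bar\zeta^2+\epsilon)\le\bar\zeta/2+C_3\epsilon$, so
$\bar\zeta\le2C_3\epsilon$. If $2C_3\epsilon_0<r_0$, then by continuity $|\zeta|$ never
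reaches $r_0$. Thus $|\zeta|\le2C_3\epsilon$ and $\cale^\circ\le C\epsilon$ for all $t\ge0$.
\end{proof}

\begin{itemize}
\item[\bf R3] Of the bounds in Assumption~\ref{ass}, claim 1) uses only the one on $v$.
It therefore holds under the hypotheses of \cite[Prop.~2]{YIcdc}, without $T_\star$ and
without the three non-collinear landmarks. On its own it is elementary, since
integration from $X_\star$ is exact without noise, as \cite{YIcdc} notes. The substance is
that the same observer satisfies 2).
\item[\bf R4] Global convergence refers to the estimates $N,\hat x,\hat Z$. As in
\cite{YIcdc}, some auxiliary states have prescribed initial values, and the known pose
$X_\star$ is used. The stage \eqref{tracker} is only shown to be locally stable.
Section~\ref{sec:reloc} replaces it by a stage with no pose state.
\end{itemize}

\subsection{Performance limitations}

The hypotheses of Proposition~\ref{prop:loc}, part 2), cannot be weakened by any other
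design.

\begin{proposition}[\emph{Exact condition}]
\label{prop:iff}
For a scenario $S$, the following are equivalent.
\begin{itemize}
\item[a)] Some estimator has finite gain at $S$.
\item[b)] $S$ satisfies \eqref{IE} and \eqref{L}.
\item[c)] The observer of Proposition~\ref{prop:loc} has finite gain at $S$, for all
positive gains and all initial estimates.
\end{itemize}
\end{proposition}
\begin{proof}
If b) holds, all scenarios close enough to $S$ satisfy Assumption~\ref{ass}, \eqref{IE}
and \eqref{L} with the constants $2B,T,\delta/2,\tau,\mu/2$. Proposition~\ref{prop:loc}
then gives c). Clearly c) implies a). Now assume a), with gain $C_\star$, and feed the
estimator the exact record of $S$. Its error relative to $S$ tends to zero.

Suppose \eqref{IE} fails. For some $i$ the kernels of $\int_0^T\sigma_i\Pi_{g_i}ds$ are
nontrivial for all $T$. They decrease with $T$, so they share a unit vector $g$. Since
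$g_i$ is continuous and the visible set is a union of nondegenerate intervals,
$g_i=\pm g$ whenever $\sigma_i=1$. Replacing $z_i$ by $z_i+\theta g$, with $\theta\ne0$
small, leaves every visible bearing unchanged. Then $\hat z_i$ has to converge to two
different points, a contradiction.

Suppose \eqref{L} fails, and fix $K\ge1$. We claim that for every $t_*\ge0$ there are
$t>t_*$ and a unit vector $\zeta\in\rea^6$ with
\begin{equation}
\label{blind}
\sigma_i(s)\,|\Pi_{g_i(s)}L_i\zeta|\le1/K\qquad\text{for all $i$ and all }s\in[t,t+2K].
\end{equation}
For unit $\zeta$, the functions $\varphi_i(s)=|\Pi_{g_i(s)}L_i\zeta|$ have a Lipschitz
constant $\ell>0$ depending only on $B$. Put $\ell_0=\min\{1/(2B),1/(2K\ell)\}$. Since
\eqref{L} fails for $\tau=t_*+2K+2$ and $\mu=\ell_0/(4K^2)$, there are $t'\ge0$ and a unit
$\zeta$ with $\int_{t'}^{t'+\tau}\sum_i\sigma_i\varphi_i^2\,ds<\mu$. Take $t=t'+t_*+1$. If
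\eqref{blind} failed at $(i,s)$, we would have $\sigma_i=1$ and $\varphi_i\ge1/(2K)$ on an
interval of length $\ell_0$ containing $s$. That interval lies in $[t',t'+\tau]$ and
contributes at least $\mu$ to the integral. This proves the claim.

Choose disjoint windows $[t_j,t_j+2K]$, with $0<t_j\to\infty$, and unit vectors $\zeta_j$
satisfying \eqref{blind} on them. For small $\theta\in(0,K^{-2}]$ define $S'=(X',Z)$ by
$$
X'(t)=\exp\big(\theta\phi_j(t)\zeta_j^\vee\big)X(t),\qquad\phi_j(t)=K-|t-t_j-K| ,
$$
on the $j$th window, and by $X'=X$ elsewhere. On that window
$U'=U\pm\theta\,\mathrm{Ad}_{X^{-1}}\zeta_j$, and $Ry_i'$ is the direction of
$\exp(-\theta\phi_j\zeta_j^\vee)z_i-x$. Taylor expansion and \eqref{blind} give
$$
|U'-U|\le C_4\theta,\qquad
\sigma_i|y_i'-y_i|\le C\big(\theta K\cdot K^{-1}+\theta^2K^2\big)\le C_4\theta ,
$$
where $C_4$ depends only on $B$. So the exact record of $S$ has noise at most $C_4\theta$
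relative to $S'$. For small $\theta$, $S'$ is a scenario, $d(S,S')\le\epsilon_0$ and
$C_4\theta\le\epsilon_0$. At the times $t_j+K$ we have $\|X'-X\|\ge K\theta/C_5$, with
$C_5$ depending only on $B$. Finite gain forces $K\theta/C_5\le C_\star C_4\theta$, which
is false for large $K$.
\end{proof}

We next ask for which maps \eqref{L} is automatic, so that IE is the only condition on the
motion. The answer involves the horopter curves of photogrammetry
\cite{BUC,MAY,HAMSAM}.

\begin{definition}
For $x_0\in\rea^3$ and $(c,b)\in\rea^6\setminus\{0\}$, the \emph{horopter} with centre
$x_0$ is
$$
\calc(x_0,c,b)=\{x_0+p:\ p\times(c\times p+b)=0\}.
$$
A set of landmarks is \emph{critical} if it lies on a horopter whose centre is not one of
these landmarks. Otherwise it is \emph{regular}.
\end{definition}

It is classical that horopters make the linearized pose problem singular. The next result
shows that the consequence is worse than the loss of a linear gain.

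\begin{proposition}[\emph{Dichotomy}]
\label{prop:dich}
Let $\sigma_i\equiv1$. Fix a map $Z$, and a pose $X_\star$ whose position is not a landmark.
\begin{itemize}
\item[1)] If $Z$ is regular, every scenario with map $Z$ satisfies \eqref{L}. Under
\eqref{IE} alone, the observer of Proposition~\ref{prop:loc} achieves \eqref{goal} for
$\epsilon\le\epsilon_0$, with $C,\beta,\epsilon_0$ depending only on $Z,B,T,\delta$ and the
gains.
\item[2)] If $Z$ is critical, there are $B,T,\delta,D_0>0$ with the following property.
For every $\epsilon>0$ and every estimator, there are a scenario with map $Z$, satisfying
Assumption~\ref{ass} and \eqref{IE} with these constants, and a record with exact bearings
and $\nu\le\epsilon$, for which
$$
\limsup_{t\to\infty}\|\hat X(t)-X(t)\|\ge D_0 .
$$
\end{itemize}
\end{proposition}
\begin{proof}
For $\zeta=\col(c,b-c\times x)$ we have $L_i\zeta=c\times(z_i-x)+b$. So $H$, which is a
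continuous function of the position $x$, is singular exactly when the landmarks lie on a
horopter with centre $x$. If $Z$ is regular, the least eigenvalue of $H$ has a positive
minimum on the compact set $\{x:|x|\le B,\ \min_i|x-z_i|\ge1/B\}$. This gives \eqref{L}
with $\tau=1$, and 1) follows from Proposition~\ref{prop:loc}.

Now let $Z$ lie on $\calc(x_0,c,b)$, with $p_i=z_i-x_0\ne0$. Then
$c\times p_i+b=m_ip_i$ for some reals $m_i$. We turn this infinitesimal ambiguity into an
exact one, in analogy with the averaging principle of rigidity theory \cite{CONWHI}. Let
$G_s=(I-s^2c_\times^2)^{1/2}$. Since $(I+sc_\times)(I+sc_\times)^\top=G_s^2$ and
$\det(I+sc_\times)>0$, the matrix $G_s^{-1}(I+sc_\times)$ is a rotation. Hence
$$
X_s^{-1}z:=G_s^{-1}\big[(I+sc_\times)(z-x_0)+sb\big]
$$
defines a smooth curve $X_s$ in $SE(3)$, with $X_0=\calt(I,x_0)$. It satisfies
$$
X_s^{-1}z_i=(1+sm_i)\,G_s^{-1}p_i,\qquad G_{-s}=G_s .
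$$
Fix $s_0>0$ with $s_0|m_i|\le1/2$ for all $i$. The bearing $y_i$ at a pose $X$ is the
direction of $X^{-1}z_i$. So for $|s|\le s_0$, the poses $X_s$ and $X_{-s}$ have
\emph{exactly} the same bearings, and their ranges are bounded away from zero. These poses
are distinct for $s\ne0$, because
$X_s^{-1}z-X_{-s}^{-1}z=2sG_s^{-1}[c\times(z-x_0)+b]$ is not identically zero. Put
$D_0=\frac12\|X_{s_0}-X_{-s_0}\|>0$.

On $[0,1]$ take a smooth path from $X_\star$ to $X_0$ whose position avoids the landmarks
and is not contained in a line. Each $g_i$ then takes two non-parallel values, so
\eqref{IE} holds with $T=1$ and some $\delta>0$. For $\theta\in(0,1]$, continue this path
in two ways:
$$
X^\pm(t)=X_{\pm s(t)},\qquad s(t)=\min\{\theta(t-1),s_0\},\qquad t\ge1 .
$$
Both scenarios satisfy Assumption~\ref{ass} with a constant $B$ independent of $\theta$.
Their bearings coincide, and $|U^\pm|\le C\theta$ for $t>1$. Consider the record with these
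bearings, with the exact velocity on $[0,1]$, and with $U_m=0$ afterwards. For small
$\theta$ its noise is at most $\epsilon$ relative to both scenarios. The two final poses are
$2D_0$ apart, so the asymptotic error is at least $D_0$ in one of them.
\end{proof}

In part 2) the estimator may know $Z$ and $\epsilon$, and the robot eventually stops. To
count landmarks we need one more notion.

\begin{definition}
\label{def:gp}
Five points are in \emph{general position} if (G1) no four are coplanar, (G2) no line
through two of them is perpendicular to the plane of the other three, and (G3) they lie on
no horopter.
\end{definition}

\begin{proposition}[\emph{Number of landmarks}]
\label{prop:count}
\mbox{}
\begin{itemize}
\item[1)] Every map with $n\le3$ is critical.
\item[2)] Four coplanar landmarks, not on a circle and with no three collinear, are
regular. All maps with $n=4$ in a neighbourhood of the unit equilateral tetrahedron are
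critical.
\item[3)] Let $n\ge5$. Outside a proper algebraic subset of $\rea^{3n}$, every five
landmarks are in general position, and in particular the map is regular.
\end{itemize}
\end{proposition}
\begin{proof}
1) For collinear landmarks take $c=0$, $b$ along their line, and $x_0$ another point of
the line. Otherwise let $x_0$ be another point of the circumcircle, $x_1$ its antipode, $c$
a normal to the plane, and $b=c\times(x_0-x_1)$. Then $c\times(z_i-x_0)+b=c\times(z_i-x_1)$,
which is a multiple of $z_i-x_0$ by Thales' theorem.

2) Suppose the four coplanar landmarks satisfy $c\times p_i+b=m_ip_i$, with
$p_i=z_i-x_0\ne0$. We show that $(c,b)=0$.

If $x_0$ is off their plane, then $u^\top p_i=1$ for some $u$ and all $i$. The $p_i$ are
eigenvectors of $c_\times+bu^\top$, and any three are independent, so this matrix is a
multiple of $I$. Its symmetric part has rank at most two, so the multiple is zero. Hence
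$b=0$ and $c=0$.

If $x_0$ is in the plane, let $u$ be a normal. The affine function $u^\top(c\times p+b)$ on
$u^\perp$ vanishes at the $p_i$, hence identically. So $b\perp u$ and $c$ is a multiple of
$u$. The horopter equation on the plane becomes $|p|^2c+p\times b=0$. Unless $(c,b)=0$, this
puts the four points on a circle or a line, which is excluded.

For a nondegenerate tetrahedron, put $p_i=z_i-x_0$ and $\rho_i=|p_i|^2-|p_1|^2$. The map
$x_0\mapsto(\rho_2,\rho_3,\rho_4)$ is an affine bijection. Fix $m_1=1$, and consider the six
equations
$$
F_{ij}:=2(z_i-z_j)^\top(m_ip_i-m_jp_j)=(m_i-m_j)(\rho_i-\rho_j)+(m_i+m_j)|z_i-z_j|^2=0
$$
in the unknowns $m_i,\rho_i$, $i=2,3,4$. They say that the linear part of the affine map
$z_i\mapsto m_ip_i$ has a quadratic form vanishing on all six edges, and hence is skew. So a
solution for which $x_0$ is not a landmark makes $Z$ critical. For unit edges,
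$m=(1,-1,0,0)$ and $\rho=(0,0,1,1)$ is a solution. Its $x_0$ is not a landmark, since
$\rho_1=\rho_2$ and $\rho_3=\rho_4$. At this solution, for $j=3,4$,
$$
dF_{12}=dm_2-2d\rho_2,\quad dF_{1j}=2dm_j-d\rho_j,\quad
dF_{2j}=2dm_j+d\rho_j-d\rho_2,\quad dF_{34}=dm_3+dm_4 .
$$
If these vanish, then $4dm_3=d\rho_2=4dm_4=-4dm_3$, and so all six increments vanish. The
implicit function theorem gives a nearby solution for every nearby tetrahedron.

3) A point $p\ne0$ with $p\times(c\times p+b)=0$ satisfies $(mI-c_\times)p=b$ for some real
$m$. For $m\ne0$ this determines $p$, and for $m=0$ the solutions form a line or the empty
set. So every horopter is a semialgebraic set of dimension at most one. Horopters are
parametrized by $x_0$ and a unit vector $(c,b)$, that is, by eight parameters. The
five-tuples violating (G3) therefore form a semialgebraic subset of $\rea^{15}$ of dimension
at most $8+5=13$, whose Zariski closure has the same dimension \cite[Sec.~2.8]{BCR}.
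Conditions (G1) and (G2) fail only on zero sets of nonzero polynomials. It remains to take
the union over all five-element subsets.
\end{proof}

\begin{itemize}
\item[\bf R5] The circle in part 1) is the classical danger circle of resection. Singular
camera positions for four points, coplanar or not, are analysed in \cite{PASetal}, which
finds between two and six of them for generic non-coplanar points. The short proofs above
are included for completeness. What Proposition~\ref{prop:dich} adds is that these
singularities decide whether drift-free SLAM under IE is possible at all.
\end{itemize}

\subsection{Recovery after a loss of vision}
\label{sec:reloc}

During a long loss of vision, \eqref{tracker} may drift out of its basin of attraction;
accordingly, $\epsilon_0$ in Proposition~\ref{prop:loc} depends on $\tau$. We now compute the
provisional pose from a linear system instead. Treating quadratic monomials as new unknowns
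is standard in pose estimation \cite{ANSDAN,LEPetal}. What we need is that, for five points
in general position, the resulting system is nondegenerate at \emph{every} camera pose.

For $P=[M\ \ d]\in\rea^{3\times4}$, let $\psi=\vect P\in\rea^{12}$. A quadratic form in
$\psi$ is a linear function of $\psi\psi^\top$. So there are unique linear maps
$\mathcal G,\mathcal R,\mathcal X$ on the symmetric $12\times12$ matrices with
$$
\mathcal G(\psi\psi^\top)=M^\top M,\qquad \mathcal R(\psi\psi^\top)=\adj M,\qquad
\mathcal X(\psi\psi^\top)=-M^\top d .
$$
For $P_0=[R^\top\ \ {-R^\top x}]$, $\psi_0=\vect P_0$ and $W_0=\psi_0\psi_0^\top$, their
values at $W_0$ are $I$, $R$ and $x$. With $\bar z_i=\col(z_i,1)$ and
$\bar Y_i=\col(Y_i,\Delta_i)$, put
$$
\Gamma=\sum_i\sigma_i(\bar Y_i\bar Y_i^\top)\otimes\Pi_{y_i^m},\qquad
\Gamma_0=\sum_i\sigma_i\Delta_i^2(\bar z_i\bar z_i^\top)\otimes\Pi_{y_i}.
$$
Define $\cala(W)=(\Gamma W,\mathcal G(W))$ and $\cala_0(W)=(\Gamma_0W,\mathcal G(W))$ for
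symmetric $W$. The operator $\cala$ is measured. Since
$\psi^\top\Gamma_0\psi=\sum_i\sigma_i\Delta_i^2|\Pi_{y_i}P\bar z_i|^2$, we have
$\Gamma_0\psi_0=0$ and $\cala_0(W_0)=(0,I)$.

\begin{lemma}
\label{lem:lift}
Suppose that $\sigma_i\Delta_i>0$ for five landmarks in general position. Then $\cala_0$ is
injective at every pose whose position is not a landmark.
\end{lemma}
\begin{proof}
Number these landmarks $1,\dots,5$. The points $p_i=P_0\bar z_i$ are nonzero. They are in
general position, because Definition~\ref{def:gp} is invariant under rigid motions, and in
particular they span $\rea^3$. Let
$$
\call=\{P:\ P\bar z_i\in\rea p_i,\ i=1,\dots,5\}.
$$
By (G1) the $\bar z_i$ span $\rea^4$ and satisfy a single relation $\sum\alpha_i\bar z_i=0$,
with all $\alpha_i\ne0$. The equations $P\bar z_i=\kappa_ip_i$ thus have a solution $P$,
necessarily unique, exactly when $\sum\alpha_i\kappa_ip_i=0$. Hence $\dim\call=2$. Complete
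$P_0$ to a basis $P_0,P_1$ of $\call$, with left blocks $M_0=R^\top$ and $M_1$. For any such
basis $M_1\ne0$, since otherwise the nonzero last column of $P_1$ would be parallel to every
$p_i$. Writing $P_1\bar z=GP_0\bar z+a$ for $\bar z=\col(z,1)$, with $G=M_1M_0^\top$, we have
\begin{equation}
\label{amb}
Gp_i+a=\kappa_ip_i,\qquad i=1,\dots,5 .
\end{equation}

Let $\cala_0(W)=0$. The range of $W$ lies in $\ker\Gamma_0\subset\vect\call$. With
$\psi_1=\vect P_1$ we may therefore write
$W=a_0\psi_0\psi_0^\top+a_1(\psi_0\psi_1^\top+\psi_1\psi_0^\top)+a_2\psi_1\psi_1^\top$. The
equation $\mathcal G(W)=0$ reads
\begin{equation}
\label{quad}
a_0I+a_1(M_0^\top M_1+M_1^\top M_0)+a_2M_1^\top M_1=0 .
\end{equation}
It suffices to show that $a_1=a_2=0$, since then $a_0=0$ as well.

Suppose $a_2=0$ and $a_1\ne0$. Replace $P_1$ by $P_1+\frac{a_0}{2a_1}P_0$. By \eqref{quad},
$M_0^\top M_1$ is then skew, and so is $G$. Since $(G,a)\ne0$, \eqref{amb} puts the $p_i$ on
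a horopter, contrary to (G3).

Suppose $a_2\ne0$. Replace $P_1$ by $P_1+\frac{a_1}{a_2}P_0$. By \eqref{quad}, $M_1^\top M_1$
is then a multiple of $I$, and the multiple is positive because $M_1\ne0$. After multiplying
$P_1$ by a nonzero real number, we have $G\in SO(3)$. Also $(G,a)\ne(I,0)$, since
$P_1\ne P_0$. There are two cases.

If $I+G$ is invertible, use the Cayley form $G=(I-c_\times)^{-1}(I+c_\times)$, and put
$u=\frac12(I-c_\times)a$. Multiplying \eqref{amb} by $I-c_\times$ and rearranging gives
$$
(\kappa_i+1)(c\times p_i+u)=(\kappa_i-1)(p_i+u).
$$
The two scalar factors are not both zero, so $(p_i+u)\times(c\times p_i+u)=0$. As
$(c,u)\ne0$, the $p_i$ lie on the horopter $\calc(-u,c,u-c\times u)$, contrary to (G3).

If $I+G$ is singular, $G$ is a half turn about a unit vector $u$, and \eqref{amb} splits into
$$
\Pi_ua=(\kappa_i+1)\Pi_up_i,\qquad u^\top a=(\kappa_i-1)u^\top p_i .
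$$
If $\Pi_ua\ne0$, all $p_i$ lie in the span of $u$ and $a$, contrary to (G1). If $\Pi_ua=0$,
each $p_i$ lies on the line $\rea u$ or on the plane $u^\top p=-\frac12u^\top a$. By (G1) at
most two lie on the line and at most three on the plane. So these are the exact numbers,
contrary to (G2).
\end{proof}

Let $\cala^*$ be the adjoint of $\cala$ for the Frobenius inner products. We replace
\eqref{tracker} by the regularized least squares solution
\begin{equation}
\label{lift}
\hat W=(\cala^*\cala+w\,\mathrm{id})^{-1}\cala^*(0,I),\qquad
R^\circ=\mathcal R(\hat W),\qquad x^\circ=\mathcal X(\hat W).
\end{equation}
It is defined at all times, and the size of the linear system does not depend on $n$.

\begin{proposition}[\emph{Relocalization}]
\label{prop:reloc}
Consider the observer \eqref{ext}, \eqref{filter}, \eqref{mapobs}, \eqref{poseobs},
\eqref{lift} under \eqref{IE}. There are $C,\beta,\epsilon_0>0$, depending only on
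$Z,B,T,\delta$ and the gains, with the following property. Let $\bar\nu\le\epsilon_0$ and
$t_1\ge T$. Suppose that at each $t\ge t_1$ some five visible landmarks are in general
position and $\nu_y(t)\le\epsilon_0$. Then, whatever the values of $N(t_1)$ and
$\hat x(t_1)$,
$$
\|\hat X(t)-X(t)\|\le Ce^{-\beta(t-t_1)}\cale_p(t_1)+Ce^{-\beta t}
+C\Big(\bar\nu+\sup_{[t_1,t]}\nu\Big),\qquad t\ge t_1 .
$$
\end{proposition}
\begin{proof}
Take $\epsilon_0\le\min\{1,\delta_0\}$. For $t\ge t_1$, Assumption~\ref{ass} and
Lemma~\ref{lem:reg} confine $(R,x,\Delta_1,\dots,\Delta_n)$ to a compact set, on which
$\Delta_i\ge\delta_0^3$ and $x$ is not a landmark. There are finitely many visibility
patterns. For each one allowed by the hypothesis, $\cala_0$ is continuous on that set and is
injective by Lemma~\ref{lem:lift}. So its least singular value is at least some $2s_*>0$.

By \eqref{reg}, $|\cala-\cala_0|\le C(\bar\nu+\nu_y)$. For small $\epsilon_0$ the least
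singular value of $\cala$ is therefore at least $s_*$. From $\cala_0(W_0)=(0,I)$ we get
$$
\hat W-W_0=(\cala^*\cala+w\,\mathrm{id})^{-1}\big[\cala^*(\cala_0-\cala)W_0-wW_0\big].
$$
Hence $\cale^\circ\le C(\bar\nu+\nu_y+w)$ for $t\ge t_1$. Lemma~\ref{lem:blend} now gives the
claim, with $\beta=\min\{\lambda,\gamma/4\}$.
\end{proof}

\begin{itemize}
\item[\bf R6] The constants do not depend on $t_1$, and nothing is assumed about visibility
on $(T,t_1)$. Measurement errors on that interval may be large. Their lasting effect enters
only through $\bar\nu$, in which an error at time $t$ has weight proportional to
$e^{-\lambda t}$.
\end{itemize}

\section{An Example}
\label{sec4}

We compare the designs analytically in the situation simulated in \cite{YIcdc}: all landmarks
are visible, the motion satisfies \eqref{IE}, and the robot is at rest for $t\ge t_s$. Let
the bearings and the linear velocity be exact, and let $\Omega_m=\Omega+b_g$. The constant
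bias $b_g\ne0$ may be arbitrarily small; we only assume that it is parallel to none of the
final bearings $y_i(t_s)$.

Dropping the landmark index, the mapping observer of \cite[Eqs.~(15), (18), (19)]{YIcdc} is
\begin{gather*}
\dot q^e=\alpha(\Pi_{Qy}\xi-q^e),\qquad \dot\Phi=\alpha(\Pi_{Qy}-\Phi),\qquad
\dot\chi=\Delta(Y-\Delta\chi),\qquad \dot\omega=-\Delta^2\omega,\\
\dot{\hat z}^v=\gamma\Delta^e\big[Y+k_I(\chi-\omega\chi(0))-\Delta^e\hat z^v\big],\qquad
\Delta^e=\Delta+k_I(1-\omega).
\end{gather*}
In this section $\Delta=\det\Phi$ and $Y=\adj(\Phi)q^e$ refer to these filters, and
$\alpha,\gamma,k_I>0$. The inertial estimates $\hat z_i$ are obtained from the $\hat z_i^v$
by a common rigid motion.

For $t\ge t_s$, both $\xi$ and $y$ are constant, and $Q(t)=Q(t_s)e^{(t-t_s)(b_g)_\times}$.
Hence $q^e-\Phi\xi\to0$, and
$$
Q^\top\Phi Q\ \to\ \alpha\int_0^\infty e^{-\alpha s}\,\Pi_{\exp(-s(b_g)_\times)y}\,ds\succ0 ,
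$$
where positivity holds because $b_g\times y\ne0$. So $\Delta$ has a positive limit and
$Y-\Delta\xi\to0$. It follows in turn that $\omega\to0$, $\chi\to\xi$ and $\hat z^v\to\xi$.
This holds for every landmark, so
$$
|\hat z_i-\hat z_j|\to0,\qquad
\liminf_{t\to\infty}\max_i|\hat z_i-z_i|\ge\tfrac12\max_{i,j}|z_i-z_j| .
$$
The size of the bias affects only how long the collapse takes.

For the same data and small $|b_g|$, Proposition~\ref{prop:map} gives an asymptotic map error
$O(|b_g|)$. By Propositions~\ref{prop:dich} and \ref{prop:count}, the pose error of our
observer is also asymptotically $O(|b_g|)$ for almost every map with at least five landmarks.

\section{Conclusion}
\label{sec5}

For bounded motions among finitely many landmarks and a known initial pose, IE and
localizability are together necessary and sufficient for visual SLAM with an error
proportional to small persistent noise. One explicit observer attains this whenever any
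estimator can. If the landmarks stay in view, IE alone is enough exactly for regular maps,
which include almost all maps with five or more landmarks. We have not optimized the constants
or the admissible noise level, and we have assumed correct data association. Sharp constants,
and exploration with a growing number of landmarks, are natural next questions.

\end{document}
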